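# For which utilities is there a Pandora rule?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandora faces finitely many boxes holding independent random prizes. She pays to open them, one at a time, and on stopping receives a utility that depends on everything she has found. Olszewski and Weber determined the symmetric submodular utilities for which one particular reservation-value rule is always optimal. Choi showed that gross substitutes is necessary for any index rule to be always optimal, and sufficient when Pandora's utility comes from selecting a bundle of her prizes.

We characterize all utilities that admit an index rule optimal for all costs and distributions. We assume that an extra prize never lowers utility, but not symmetry, continuity, submodularity or scalar prizes. The index may depend arbitrarily on the past. Such a rule exists if and only if the utility satisfies gross substitutes and, for each box, the losses of value that rival prizes can inflict on its contents are totally ordered. An explicit rule is then optimal.

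Bundle selection is not the whole story. For every number of boxes from three upwards there are utilities, not of bundle form, for which our rule is optimal for all costs and distributions.

## 1 Pandora's problem with a general utility

### 1.1 Searching for prizes

There are boxes $i\in N=\{1,\dots,n\}$, $n\ge2$. Opening box $i$ costs $c_i>0$ and reveals a prize $x_i$ with known distribution $F_i$. Prizes are independent. Pandora chooses adaptively which boxes to open and when to stop. If $S$ is the set she opens, her aim is to maximize the expectation of

$$u(x_S)-\sum_{i\in S}c_i .$$

Weitzman [10] solved the case $u=\max_{i\in S}x_i$. Each box has a reservation value, and Pandora opens boxes in decreasing order of these values until she holds a prize that beats those remaining.

Olszewski and Weber [4, 9] asked how far this extends. They took $u$ to be symmetric, continuous, nondecreasing and submodular, and proposed a generalized reservation value. Their rule is optimal for all $(c_i,F_i)$ exactly when

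$$u(x_S)=\sum_{i\in S}f(x_i)+\max_{i\in S}g(x_i),\tag{1}$$

with $f,g$ nonnegative and nondecreasing. Necessity is stated as a conjecture in [9] and proved in [4].

The closest work to ours is by Choi [1], who considers arbitrary index rules. He proves that gross substitutes, in the sense of Kelso and Crawford [2], is necessary. He also studies what we call *bundle utilities*,

$$u(x_S)=\sum_{i\in S}f_i(x_i)+\max_{B\subseteq S}\Big\{\sum_{i\in B}g_i(x_i)-\rho(B)\Big\},\tag{2}$$

where $\rho(\varnothing)=0$ and $\rho$ may take the value $+\infty$. For these he gives an index rule that is optimal when $-\rho$ satisfies gross substitutes. An optimal policy for the case $f_i=0$ also follows from Singla [7].

Choi shows that optimality of his particular index forces the form (2), and that outside this form gross substitutes need not suffice. He also gives a test for a proposed index, in terms of optimal continuation probabilities, and solves further problems with restricted distributions. These results leave the following question.

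**Question 1.** For which $u$ is there some index rule that is optimal for all costs and distributions?

We answer it, under Assumption 1 below, by conditions on $u$ alone.

### 1.2 Index rules

The prizes of box $i$ lie in an arbitrary nonempty measurable space $X_i$. We regard the $X_i$ as disjoint. A *history* $h$ is a set of prizes, at most one from each box, and $h+y$ and $h-y$ denote addition and removal of a prize. The utility is a real measurable function of the history, with $u(\varnothing)=0$. We consider distributions for which $Eu(x_N)<\infty$.

**Definition 1.** An *index rule* specifies, at each history, a total order on the action "stop" and all conceivable closed boxes $(i,F_i,c_i)$. It takes the highest available action. The order may depend on anything about the boxes already opened, but not on the specifications of those still closed.

This includes every rule that compares numerical indices and breaks ties in a fixed way.

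### 1.3 Conditions on the utility

Put

$$\Delta(x\mid h)=u(h+x)-u(h),$$
$$L(x,h)=\Delta(x\mid\varnothing)-\Delta(x\mid h),$$
$$K_h(x,y)=\Delta(x\mid h)-\Delta(x\mid h+y).$$

Thus $L$ is the *loss* in the value of $x$ caused by $h$. The *overlap* $K_h(x,y)$ is symmetric in $x$ and $y$. Whenever we write such expressions, the prizes involved come from distinct boxes.

**Assumption 1.** $\Delta(x\mid h)\ge0$ for all $x$ and $h$.

This is assumed throughout. The next two assumptions will turn out to be necessary.

**Assumption 2 (gross substitutes).** For all $h$ and all $x,y,z$ from three distinct boxes (two, in the first inequality),

$$K_h(x,y)\ge0,\tag{L1}$$
$$K_h(y,z)\ge\min\{K_h(x,y),K_h(x,z)\}.\tag{L2}$$

By [6], this says that $S\mapsto u(x_S)$ satisfies gross substitutes for every realization of the prizes. We use only the inequalities. Note that (L2) means that the least of the three overlaps is attained at least twice.

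Now fix a box $i$. Suppose Pandora holds $h$, together with an option to buy a known prize $y$ at a net profit of $t\ge0$. The value to her of a prize $x\in X_i$ is then less than $\Delta(x\mid\varnothing)$ by

$$\lambda_{h,y,t}(x)=L(x,h)+\min\{K_h(x,y),t\}.\tag{3}$$

Let $\Lambda_i$ be the set of all these functions on $X_i$.

**Assumption 3 (ordered losses).** For each $i$, any two members $\lambda,\lambda'$ of $\Lambda_i$ satisfy $\lambda\le\lambda'$ on all of $X_i$ or $\lambda'\le\lambda$ on all of $X_i$.

So the competition that a box faces can be ranked from weak to strong, and all its prizes agree on the ranking. The prizes themselves need not be ranked.

**Main Theorem.** *Under Assumption 1 the following are equivalent.*

(a) *Some index rule is optimal for all positive costs and all distributions with at most two points.*

(b) *Some index rule is optimal for all positive costs and all distributions.*

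(c) *Assumptions 2 and 3 hold.*

*When they hold, the rule of Definition 2 is optimal.*

Plainly (b) implies (a). Section 2 proves that (a) implies (c), and Section 3 that (c) implies (b). Section 4 shows that the class is strictly larger than that of bundle utilities with gross substitutes.

Both directions use the following picture. Under (L1), as $t$ increases from $0$ to

$$w_i(h,y)=\sup_{x\in X_i}K_h(x,y)\le\Delta(y\mid h)<\infty,$$

the function (3) moves from $L(\cdot,h)$ to $L(\cdot,h+y)$. Call this a *leg*. Given a list of prizes from distinct boxes other than $i$, traverse in turn the legs for adding them, starting from $h=\varnothing$. Call the result a *path* of box $i$. Two paths are *nested* if one, with its time parametrization, is an initial part of the other.

## 2 Necessary conditions for an index rule to be optimal

The proofs of the four lemmas in this section are in Appendices A–D.

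A *menu* at $h$ is a set of boxes with distinct labels, none used in $h$. Each has at most two possible prizes and an arbitrary real cost. In the *menu problem*, Pandora holds $h$ and may open only these boxes.

**Lemma 1.** *Statement (a) implies the following property.*

(I) *For every $h$ and every finite collection of such boxes, there is a total order $\succ$ on the collection and "stop" with this property: in each menu drawn from the collection, the highest available action is an optimal first action.*

**Lemma 2.** *Property (I) implies (L1), (L2) and the following, for every $h$ and all $x,x'$ from one box. If $y,z$ come from other boxes, possibly the same one, then*

$$K_h(x,y)\ge\min\{K_h(x',y),K_h(x,z)\}.\tag{L3}$$

*If $y,z$ come from two different other boxes, then*

$$K_h(x',z)>\max\{K_h(x',y),K_h(x,z)\}\ \Longrightarrow\ K_{h+z}(x,y)=0.\tag{L4}$$

An *environment* of box $i$ is a history containing one prize from every other box. Two environments are *neighbours* if they differ in exactly one box.

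**Lemma 3.** *Suppose the prize sets are finite and (L1)–(L4) hold. Then a path of box $i$ depends only on the set $h$ of prizes listed, not on their order. The paths of neighbouring environments are nested.*

Write $\theta_i(h)$ for the duration of the path of $h$. The conditions (L1)–(L4) do not imply Assumption 3, as Example 2 will show. The missing step is global.

**Lemma 4.** *Suppose the prize sets are finite and (I) holds. For each $i$ and $t$, any two environments with $\theta_i>t$ are joined by a sequence of neighbours, all having $\theta_i>t$. Consequently the paths of any two environments of $i$ are nested.*

**Theorem 1.** *Under Assumption 1, statement (a) implies Assumptions 2 and 3.*

*Proof.* Lemmas 1 and 2 give Assumption 2. Suppose two members of $\Lambda_i$ are not ordered, as witnessed by $x,x'\in X_i$. Restrict the prize sets to finite ones containing $x,x'$ and the prizes that define these two members. Property (I) still holds. Each of the two restricted functions lies on the path of some environment. By Lemma 4 they lie on a single path. But paths are pointwise nondecreasing, a contradiction. ∎

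## 3 Sufficient conditions for an index rule to be optimal

In this section Assumptions 1–3 hold and the prize sets are arbitrary.

**Lemma 5.** *For each box $i$ there is an interval $J_i$ with least element $0$, and a function $\ell_i(x,t)$ on $X_i\times J_i$, such that every path is an initial part of $t\mapsto\ell_i(\cdot,t)$. In $t$, this function is nondecreasing and 1-Lipschitz. Each history $h$ omitting box $i$ has a level $\theta_i(h)\in J_i$, with*

$$L(x,h)=\ell_i(x,\theta_i(h)),\qquad\theta_i(h+y)=\theta_i(h)+w_i(h,y),$$
$$\ell_i(x,\theta_i(h)+t)=L(x,h)+\min\{K_h(x,y),t\},\qquad0\le t\le w_i(h,y).\tag{4}$$

*Proof.* Let $\gamma:[0,T]\to\Lambda_i$ be a path. It starts at $0$ and is pointwise nondecreasing. Within a leg, $\|\gamma(t)-\gamma(s)\|_\infty=|t-s|$. So $\gamma$ is injective and is parametrized by length in the supremum norm.

Let $\lambda\in\Lambda_i$ with $\lambda\le\gamma(T)$. The sets $\{t:\gamma(t)\le\lambda\}$ and $\{t:\gamma(t)\ge\lambda\}$ are closed and nonempty, and by Assumption 3 they cover $[0,T]$. Hence they meet, and $\lambda$ lies on $\gamma$.

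It follows that $t$ is the length of the ordered arc $\{\lambda\in\Lambda_i:\lambda\le\gamma(t)\}$, which depends only on the point $\gamma(t)$. The endpoints of any two paths are ordered, so any two paths are nested. Their union defines $\ell_i$, and the formulas follow from the definition of a leg. ∎

The level $\theta_i$ is measurable. Indeed, for each pair of rationals in $J_i$, choose a prize whose loss increases between them. For rational $q\in J_i$, we have $\theta_i(h)>q$ exactly when $L(x,h)>\ell_i(x,q)$ for one of these countably many prizes.

Define the *reservation level* of box $i$ by

$$\sigma_i=\inf\big\{t\in J_i:\ E[\Delta(x_i\mid\varnothing)-\ell_i(x_i,t)]\le c_i\big\},\qquad\inf\varnothing=\infty.\tag{5}$$

**Definition 2 (Pandora rule).** At history $h$, open a closed box for which $\sigma_i-\theta_i(h)$ is greatest, provided this number is positive. Otherwise stop.

Ties between boxes may be broken arbitrarily. Observe that $\sigma_i$ is computed once, from $u$, $F_i$ and $c_i$. The level $\theta_i(h)$ involves no costs or distributions.

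**Lemma 6.** *Let $h\subsetneq h'$ be histories omitting box $i$. There is $y\in h'\setminus h$ with*

$$\Delta(y\mid h)-\Delta(y\mid h'-y)\ge\theta_i(h'-y)-\theta_i(h).$$

*Proof.* First, for any history $g$ omitting box $i$,

$$K_g(y,z)\ge\min\{w_i(g,y),w_i(g,z)\}.\tag{6}$$

To see this, take $t\ge0$ less than the right-hand side. By (4), $\min\{K_g(\cdot,y),t\}=\min\{K_g(\cdot,z),t\}$ on $X_i$. So some $x\in X_i$ overlaps both $y$ and $z$ by at least $t$, and (L2) gives $K_g(y,z)\ge t$.

Now add the prizes of $h'\setminus h$ to $h$ one at a time. When the current history is $g$, add a remaining prize $z$ for which $w_i(g,z)$ is least. Let $y$ be the last prize added. At every earlier step, (6) gives $K_g(y,z)\ge w_i(g,z)$. Summing over these steps proves the lemma. ∎

The next proof charges each cost to the prize discovered, so that the charge is fair on average. This device is from Kleinberg, Waggoner and Weyl [3]. It is related to the prevailing charges of Weber [8], and was combined with greedy algorithms by Singla [7]. Here the charge has to follow the curve $\ell_i$.

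**Theorem 2.** *Under Assumptions 1–3, the Pandora rule is optimal for all real costs and all distributions.*

*Proof.* Put $\ell_i(x,\infty)=\sup_t\ell_i(x,t)$, which is at most $\Delta(x\mid\varnothing)$. Define

$$r_i=E[\Delta(x_i\mid\varnothing)-\ell_i(x_i,\sigma_i)]-c_i,\qquad\hat c_i(x)=\Delta(x\mid\varnothing)-\ell_i(x,\sigma_i)-r_i .$$

Then $E\hat c_i(x_i)=c_i$. By (5), $r_i\le0$ if $\sigma_i<\infty$, and $r_i\ge0$ if $\sigma_i>0$.

Let $W(S)=u(x_S)-\sum_{i\in S}\hat c_i(x_i)$. Under any policy, whether box $i$ is opened is independent of $x_i$. So the policy's expected payoff is $EW(S)$, where $S$ is the set it opens. It suffices to show that the Pandora rule opens a maximizer of $W$ for every realization.

Fix a realization, and identify sets of boxes with their histories. For $i\notin S$,

$$W(S+i)-W(S)=\ell_i(x_i,\sigma_i)-\ell_i(x_i,\theta_i(S))+r_i.\tag{7}$$

We show by induction that the set $S$ opened so far is contained in a maximizer $T$. Suppose the rule next opens $i\notin T$, with index $I=\sigma_i-\theta_i(S)>0$. If $\sigma_i\ge\theta_i(T)$, then (7) shows that $T+i$ is a maximizer.

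Suppose instead that $\sigma_i<\theta_i(T)$. Then $T\ne S$, $I$ is finite and $r_i=0$. Choose $j\in T\setminus S$ by Lemma 6. Its index is at most $I$, so $r_j\le0$, and (7) gives $W(S+j)-W(S)\le I$. Therefore

$$0\le W(T)-W(T-j)\le I-[\theta_i(T-j)-\theta_i(S)]=\sigma_i-\theta_i(T-j)=:t.$$

Also $t<w_i(T-j,x_j)$, since $\sigma_i<\theta_i(T)$. With $k=K_{T-j}(x_i,x_j)$, equations (4) and (7) give

$$W(T-j+i)-W(T-j)=\min\{k,t\},$$
$$W(T+i)-W(T)=\min\{k,t\}-k.$$

If $k\le t$, then $T+i$ is a maximizer. If $k>t$, then $T-j+i$ is a maximizer. Both sets contain $S+i$, which completes the induction.

When the rule stops, every closed box has $\sigma_j\le\theta_j(S)$. Levels only increase as prizes are added. So (7) is nonpositive for these boxes at $S$ and at all its supersets. Hence $W(S)\ge W(T)$. ∎

This completes the proof of the Main Theorem. It also shows that the optimal value is $E\max_SW(S)$.

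**Remark.** If costs may be arbitrary real numbers, the equivalence holds for every bounded $u$, without Assumption 1. Add $C|S|$ to $u$ and $C$ to each cost, for a large constant $C$. This changes neither the problem nor $K$ and $L$.

## 4 Are bundle utilities the whole story?

### 4.1 Bundle utilities

For (2), comparing the best bundles with and without box $i$ gives

$$\Delta(x\mid h)=f_i(x)+(g_i(x)-b_i(h))^+,$$

where the threshold $b_i(h)\in(-\infty,\infty]$ does not depend on $x$. Under (L1) it follows that

$$L(x,h)=\min\{G_i(x),\vartheta_i(h)\},\tag{8}$$

where $G_i=(g_i-b_i(\varnothing))^+$ and $\vartheta_i(h)\ge0$.

Now (3) equals $\min\{L(x,h)+t,\,L(x,h+y)\}$. So every member of $\Lambda_i$ has the form $\min\{G_i,s\}$, and Assumption 3 is automatic. We obtain $\ell_i(x,t)=\min\{G_i(x),t\}$. When $0<\sigma_i<\infty$, equation (5) becomes

$$E(G_i(x_i)-\sigma_i)^+=c_i-Ef_i(x_i).$$

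This is Weitzman's equation with a cost offset, as used for (1) in [4] and for (2) in [1].

Under (8), a prize that has once stopped losing value never loses any more. Assumption 3 does not require this.

### 4.2 An application

**Example 1.** Let $n\ge3$. A firm has tasks $m=1,\dots,n-1$, of increasing difficulty, and task $m$ uses the best $m$ of the candidates interviewed. A candidate may contribute to several tasks.

Candidates $2,\dots,n$ have learnt the tasks in order. Each has a scalar prize $y\in[0,n-1]$, and skill

$$y^m=[y]_m:=\min\{1,(y-m+1)^+\}$$

at task $m$. Candidate 1 is self-taught. Her prize is an arbitrary vector of skills $x=(x^1,\dots,x^{n-1})\in[0,1]^{n-1}$. The utility is

$$u(h)=\sum_{m=1}^{n-1}\big(\text{sum of the $m$ greatest skills at task $m$ in }h\big),$$

with missing entries counted as zero.

**Proposition 1.** *This utility satisfies Assumptions 1–3, so the Pandora rule is optimal for all costs and distributions. It is not of the form (2).*

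*Proof.* Let $q_m$ and $\bar q_m$ be the $m$th and $(m-1)$th greatest skills at task $m$ in $h$, with $\bar q_1=1$. For prizes $a,b$ we have $\Delta(a\mid h)=\sum_m(a^m-q_m)^+$, and so

$$L(a,h)=\sum_m\min\{a^m,q_m\},$$
$$K_h(a,b)=\sum_m\min\{(a^m-q_m)^+,\ (b^m-q_m)^+,\ \bar q_m-q_m\}.\tag{9}$$

This gives Assumption 1 and (L1).

If $q_{m+1}>0$, then at least $m$ scalar prizes exceed $m$, so $q_m=1$. Hence $q_m=[\theta]_m$ for all $m$, where $\theta=\sum_mq_m$. For a scalar prize, $L(y,h)=\min\{y,\theta\}$. Assumption 3 for boxes $2,\dots,n$ follows as in Section 4.1.

Suppose $h$ omits box 1. Term $m$ of (9) can be nonzero only if fewer than $m$ prizes in $h$ reach $m$, and at least $m-1$ exceed $m-1$. At most one $m$ has this property. So a leg of box 1 changes only one $q_m$, and all its points have the form

$$\ell_1(x,t)=\sum_m\min\{x^m,[t]_m\}.$$

These functions are ordered by $t$, which completes Assumption 3.

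For (L2), suppose first that all three prizes are scalars. Then $K_h(a,b)$ is a nondecreasing function of $\min\{a,b\}$, and (L2) follows. If one prize is from box 1, then $h$ omits that box, only one term of (9) contributes, and (L2) holds for that term.

Finally, take $x=(\frac12,\dots,\frac12)$ and $x'=(1,\dots,1)$. Let $h$ consist of one scalar prize equal to 2, and $h'$ of two such prizes. Then $L(x,h)=\frac12<1=L(x',h)$, so (8) would force $G_1(x)=\frac12$. But $L(x,h')=1$. ∎

The same proof applies if box 1 is restricted to vectors $(x,\dots,x)$ with $x\in[0,1]$. Then all prizes are scalars, a zero prize is equivalent to no prize, and $u$ is continuous, nondecreasing and submodular. Of these standing requirements in [4, 9], only symmetry is lost.

### 4.3 How many boxes must be examined?

For scalar prizes and submodular utility, it is enough to examine three boxes at a time.

**Corollary 1.** *Suppose Assumption 1 holds, each $X_i$ is a set of real numbers, and $K_h(x,y)$ is always nondecreasing in $x$ and $y$. Then an index rule optimal for all costs and distributions exists if and only if (L1)–(L4) hold.*

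*Proof.* Necessity is Lemmas 1 and 2. Conversely, restrict to finite prize sets and apply Lemma 3. Listing any given box last shows that $\theta_i$ is nondecreasing in that box's prize. So two environments with $\theta_i>t$ are joined, within that set, through their coordinatewise maximum. This is the conclusion of Lemma 4. Assumption 3 follows as in Theorem 1, and Theorem 2 applies. ∎

For general prizes no such reduction is possible.

**Example 2.** Each of $n\ge3$ boxes holds an apple or an orange. Utility is the number of boxes opened, except that it is $n-1$ if all $n$ are opened and hold the same fruit.

Overlaps vanish unless exactly two boxes are closed, and (L1)–(L4) hold. If any box is removed, utility is additive. If any one prize is given, Assumptions 2 and 3 hold for the remaining boxes. So every proper subproblem has an optimal index rule. Yet $\Lambda_1$ contains the indicator functions of both "apple" and "orange". By Theorem 1, no index rule is always optimal for the whole problem.

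## 5 Conclusions

When extra prizes do no harm, a Pandora rule requires two things. Prizes must be gross substitutes, and the competition faced by each box must be one-dimensional. Arbitrary dependence on history then buys nothing: if any index is always optimal, so is a fixed reservation level minus the current level of competition.

Our results concern independent prizes, no discounting, and optimality for all distributions. Restricting the distributions can admit further utilities, as examples in [1, 4] show. We have characterized the class by inequalities. It would be interesting to have a formula that generates all its members, including both (2) with gross substitutes and Example 1.

# Appendix

A box is *sure* if it has only one possible prize. The *gain* of a box at $h$ is $E\Delta(x\mid h)-c$. Since menus allow real costs, we may specify a box by its distribution and its gain at one history.

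## A Proof of Lemma 1

By Assumption 1, a box with nonpositive cost is always an optimal first action: Pandora can open it and then imitate any policy. Put all such boxes at the top of the order. It remains to order "stop" and the boxes with positive costs.

Make each of the $m$ prizes of $h$ into a sure *auxiliary* box of cost $\varepsilon>0$. Apply the rule's orders to these boxes alone, ignoring all other actions. This opens them in a sequence $s_1,\dots,s_m$, passing through histories $h_0=\varnothing,h_1,\dots,h_m=h$.

For each action $b$ to be ordered, let $k(b)$ be the least $k<m$ such that the rule ranks $b$ above $s_{k+1}$ at $h_k$. If there is none, let $k(b)=m$. Rank the actions by increasing $k(b)$, breaking ties by the rule's order at $h_{k(b)}$.

Given a menu, form a complete instance from that menu, the auxiliary boxes, and prohibitively expensive sure boxes for any unused labels. The rule is optimal, so it never opens an expensive box. Its first non-auxiliary action is therefore the highest available action $b$ in the order just defined.

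Let $Q(b)$ be the best payoff in the menu problem with first action $b$. By Assumption 1, the rule earns at most $Q(b)$. Opening all the auxiliary boxes first would earn $\max_{b'}Q(b')-m\varepsilon$. Hence

$$Q(b)\ge\max_{b'}Q(b')-m\varepsilon.$$

There are finitely many menus and actions, and $Q$ does not depend on $\varepsilon$. So for small enough $\varepsilon$, the action $b$ is optimal in every menu. ∎

## B Proof of Lemma 2

Fix $h$, write $K=K_h$, and measure payoffs relative to $u(h)$. All gains are specified at $h$, and $\eta>0$ is sufficiently small. The arguments for (L1) and (L2) are those of Choi [1, Theorem 3]. See [5] for the corresponding facts about greedy algorithms.

**(L1).** Suppose $K(x,y)<0$. Take sure boxes $x,y$, each with gain $K(x,y)/3$. Stopping is uniquely optimal when either is offered alone, so "stop" ranks above both. But opening both earns $-K(x,y)/3>0$.

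**(L2).** Suppose $k=K(y,z)<\min\{K(x,y),K(x,z)\}$. Take sure boxes $x,y,z$ with gains $k+3\eta$, $k+2\eta$, $k+2\eta$. In each of the menus $\{x,y\}$ and $\{x,z\}$, the unique optimal first action is $x$. So $x$ is chosen from $\{x,y,z\}$, and earns $k+3\eta$. But opening $y$ and $z$ earns $k+4\eta$.

For the other two conditions, consider boxes $A,B$ with random prizes $\xi,\upsilon$ and gains $a,b>0$. Opening $A$ first earns $a+b-E_\xi\min\{b,E_\upsilon K(\xi,\upsilon)\}$. Thus $A\succ B$ whenever

$$E_\upsilon\min\{a,E_\xi K(\xi,\upsilon)\}>E_\xi\min\{b,E_\upsilon K(\xi,\upsilon)\},\tag{10}$$

and $B\succ A$ if the reverse strict inequality holds.

**(L3).** Suppose $\alpha=K(x,y)$ is less than both $\beta=K(x,z)$ and $K(x',y)$.

*Case 1: $y,z$ belong to the same box.* Choose $0<p_1<p_2<1$ with $(1-p_2)\beta>\alpha$. Choose $\mu$ with $1+1/p_2<\mu<1+1/p_1$. Define these boxes:

- $B$ holds $y$ surely, and has gain $\alpha+\mu\eta$.
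- $B'$ holds $z$ with probability $\eta/(\beta-\alpha)$ and $y$ otherwise, and has gain $\alpha+2\eta$.
- For $r=1,2$, $A_r$ holds $x'$ with probability $p_r$ and $x$ otherwise. Its gain $a_r$ lies strictly between $\alpha+p_r\mu\eta$ and $\alpha+(1+p_r)\eta$.

For $A=A_r$, the left side of (10) is $a_r$, against either $B$ or $B'$. The right side is $\alpha+p_r\mu\eta$ against $B$, and $\alpha+(1+p_r)\eta$ against $B'$. Since $p_1\mu<1+p_1$ and $p_2\mu>1+p_2$, we obtain the cycle

$$A_1\succ B\succ A_2\succ B'\succ A_1.$$

*Case 2: $y,z$ belong to different boxes.* Applying (L2) to $x,y,z$ gives $K(y,z)=\alpha$. Applying it to $x',y,z$ then gives $K(x',z)=\alpha$.

Take sure boxes $y,z$, each with gain $\alpha+4\eta$. Let $A$ hold $x$ or $x'$ with equal probabilities, and have gain $\alpha+3\eta$. Against either sure box, (10) reads $\alpha+3\eta>\alpha+2\eta$. So $A$ is chosen from $\{A,y,z\}$.

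After $A$ is opened, one sure box has gain $4\eta$ and the other has negative gain. So this choice earns $\alpha+7\eta$. Opening $y$ and $z$ earns $\alpha+8\eta$, a contradiction.

**(L4).** Put $k=K(x',y)$, $\beta=K(x,z)$ and $\gamma=K(x',z)$. Suppose that $\gamma>\max\{k,\beta\}$ and $e=K_{h+z}(x,y)>0$. By (L2), $K(y,z)=k$ and $K(x,y)\ge\min\{\beta,k\}$.

Take $0<\eta<e$ and $\max\{k,\beta\}+\eta<d<\gamma$. Consider a sure box $y$ with gain $k+\eta$, a sure box $z_d$ holding $z$ with gain $d$, and a box $A$ with gain $a$ holding $x$ or $x'$ with equal probabilities.

Without opening $A$, the best payoff is $d+\eta$. The net additional values of sets of sure boxes, given the prize in $A$, are as follows.

| Prize in $A$ | $\{y\}$ | $\{z_d\}$ | $\{y,z_d\}$ |
|---|---|---|---|
| $x'$ | $\eta$ | $d-\gamma$ | at most $d+\eta-\gamma$ |
| $x$ | at most $\max\{k,\beta\}+\eta-\beta$ | $d-\beta$ | $d+\eta-\beta-e$ |

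The unique best set is $\{y\}$ given $x'$, and $\{z_d\}$ given $x$. So opening $A$ first earns $a+(\eta+d-\beta)/2$, and opening it after a sure box earns strictly less. Hence $A$ is the unique optimal first action if $a>(d+\beta+\eta)/2$. It is not optimal if $a<(d+\beta+\eta)/2$.

Choose $d$ and $\eta$ so that $d-\eta$ is also in the permitted range, and set $a=(d+\beta)/2+\eta/4$. By (10), $A\succ z_d$. In the menu $\{A,y,z_d\}$, neither $A$ nor stopping is optimal, so $y\succ A$. In the menu $\{A,y,z_{d-\eta}\}$, box $A$ is uniquely optimal, so $A\succ y$. This is a contradiction. ∎

## C Proof of Lemma 3

Fix $i$ and $h$. Let $y,z$ be prizes from boxes other than $i$, with $w_i(h,y)\le w_i(h,z)$. We claim that on $X_i$,

$$K_h(\cdot,y)=\min\{K_h(\cdot,z),w_i(h,y)\}.\tag{11}$$

The inequality $\ge$ is (L3), with $x'$ attaining $w_i(h,y)$. Interchanging $y$ and $z$ in (L3) gives $K_h(x,z)\ge\min\{w_i(h,z),K_h(x,y)\}=K_h(x,y)$, and hence $\le$.

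So the leg for $y$ is an initial part of the leg for $z$. Once the order of listing is shown not to matter, the assertion about neighbours follows by listing last the box in which they differ.

It remains to interchange two consecutive prizes $y,z$ from different boxes. Put $M(x)=L(x,h+y+z)-L(x,h)$.

If $w_i(h,y)=w_i(h,z)$, the two first legs coincide by (11). The second legs then have the same endpoints, so they also coincide.

Suppose $w_i(h,y)<w_i(h,z)$, and let $x'$ attain $w_i(h,z)$. By (L4), $M(x)=K_h(x,z)$ whenever $K_h(x,z)<w_i(h,z)$. With (11), this also gives $M(x)=K_h(x,y)$ whenever $K_h(x,y)<w_i(h,y)$. Thus, in either order, a coordinate that stops rising before the end of the first leg stays constant throughout the second. In either order the two legs therefore form the curve

$$t\mapsto L(\cdot,h)+\min\{M(\cdot),t\},\qquad0\le t\le\max M.\qquad∎$$

## D Proof of Lemma 4

The second assertion follows from the first. By Lemma 3, the paths of two environments joined within $\{\theta_i>t\}$ agree up to time $t$. Let $t$ increase to the shorter duration.

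We prove the first assertion by induction on $n$. For $n=2$, any two distinct environments are neighbours. Let $n\ge3$.

Property (I) survives discarding prizes from the sets $X_j$. It also survives fixing a prize $p$ and passing to the utility $u(p+\cdot)-u(p)$ on the other $n-1$ boxes. The paths for that utility are obtained by removing the initial leg for $p$. So the inductive hypothesis gives the following, also after prizes are discarded.

(H) If two environments of $i$ share a prize $p$, their paths are nested. If both have $\theta_i>t$, they are joined within $\{\theta_i>t\}$ through environments containing $p$.

Suppose the assertion fails for box 1, a level $t$, and environments $(p_j)_{j\ne1}$ and $(p'_j)_{j\ne1}$. By (H), $p_j\ne p'_j$ for every $j\ne1$. Discard all other prizes of boxes $2,\dots,n$.

Write $P_{-i}=(p_j)_{j\ne i}$, and similarly $P'_{-i}$ and $P_{-ij}$. An environment is *mixed* if it contains both primed and unprimed prizes. A mixed environment of box 1 shares a prize with both $P_{-1}$ and $P'_{-1}$. By (H), it has $\theta_1\le t$.

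### Step 1: two facts about a complete profile

Let $P=(p_1,\dots,p_n)$ be a complete profile, and put $\kappa_{jk}=K_{P_{-jk}}(p_j,p_k)$. For distinct $i,j,k$,

$$\kappa_{jk}\ge\min\{\kappa_{ij},\kappa_{ik}\}.\tag{12}$$

Indeed, these three numbers differ from the corresponding overlaps at $P_{-ijk}$ by the same third difference of $u$, so (L2) applies.

Suppose box $k$ has just two prizes, $p_k$ and $p'_k$. Let $e_k$ be the duration of the longest final stretch of the path of $P_{-k}$ on which the $p'_k$ coordinate is constant. Put

$$d_{jk}=\kappa_{jk}-K_{P_{-jk}}(p_j,p'_k)=L(p_j,P_{-j})-L(p_j,P_{-jk}+p'_k).$$

List $p_j$ last in that path. On the last leg, the $p_k$ coordinate rises for time $\kappa_{jk}$, and the $p'_k$ coordinate for time $\kappa_{jk}-d_{jk}$. Hence

$$d_{jk}>0\iff\kappa_{jk}>0\text{ and }e_k>0,\quad\text{and then }d_{jk}=\min\{\kappa_{jk},e_k\}.\tag{13}$$

Since neighbours have nested paths, $d_{jk}>0$ implies $\theta_j(P_{-j})>\theta_j(P_{-jk}+p'_k)$.

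### Step 2: split boxes

Call box $i$ *split* if every other box $j$ has just the two prizes $p_j,p'_j$, and both $\theta_i(P_{-i})$ and $\theta_i(P'_{-i})$ exceed

$$\tau_i=\max\{\theta_i(Z):Z\text{ mixed}\}.$$

By (H), the path of every mixed environment is then an initial part of the paths of both $P_{-i}$ and $P'_{-i}$. Let $\lambda_i$ be their common point at time $\tau_i$. It is the greatest of the functions $L(\cdot,Z)$ with $Z$ mixed.

**Claim.** If $i$ is split, no $x\in X_i$ satisfies both $L(x,P_{-i})>\lambda_i(x)$ and $L(x,P'_{-i})>\lambda_i(x)$.

Suppose the first inequality holds, and apply Step 1 with $p_i=x$. The neighbours of $P_{-i}$ are mixed, so $d_{ik}>0$ for all $k\ne i$. By (13) and (12),

$$\text{all }\kappa_{jk}>0,\qquad e_k>0\ \text{ for }k\ne i.\tag{14}$$

Fix $j\ne i$. By (13), $d_{jk}>0$ for all $k\ne i,j$. So $P_{-ij}+x$ is a strict local maximum of $\theta_j$ among the environments containing $x$.

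If the second inequality also held, $P'_{-ij}+x$ would be a different strict local maximum. Take a level just below the lesser of the two values. Both environments lie above that level. But the one with the lesser value has no neighbour containing $x$ that lies above it. This contradicts (H) and proves the claim.

### Step 3: every box is split

Box 1 is split. Choose $p_1,p'_1\in X_1$ with

$$L(p_1,P_{-1})>\lambda_1(p_1),\qquad L(p'_1,P'_{-1})>\lambda_1(p'_1).$$

By the claim, $p_1\ne p'_1$ and $L(p'_1,P_{-1})=\lambda_1(p'_1)$. Also (14) holds with $i=1$.

List $p_2$ last in the path of $P_{-1}$. The last leg starts no later than $\tau_1$, since $P_{-12}$ is contained in a mixed environment. After $\tau_1$, the $p_1$ coordinate rises and the $p'_1$ coordinate does not. Therefore

$$K_{P_{-12}}(p_1,p_2)>K_{P_{-12}}(p'_1,p_2).$$

Now discard all other prizes of box 1, and recompute its paths. This leaves (14) unchanged. The last inequality says that $d_{21}>0$, so $e_1>0$ too. By (13), every $d_{jk}$ is positive. The same reasoning applies to $P'$. Thus, for every $j$, both $P_{-j}$ and $P'_{-j}$ are strict local maxima of $\theta_j$.

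Let $t^*$ be the greatest value of $\theta_j$ at a neighbour of $P_{-j}$. Then $P_{-j}$ is isolated in $\{\theta_j>t^*\}$. Every mixed environment shares a prize with $P_{-j}$, so by (H) it has $\theta_j\le t^*$. Hence $\tau_j=t^*<\theta_j(P_{-j})$, and similarly for $P'_{-j}$.

So every box $j$ is split, and $\lambda_j$ is attained at a neighbour of $P_{-j}$ and at a neighbour of $P'_{-j}$.

### Step 4: the excess loss is the same for every box

By Step 3 and (13),

$$\delta_j:=L(p_j,P_{-j})-\lambda_j(p_j)=\min_{k\ne j}\min\{\kappa_{jk},e_k\}>0.$$

Likewise $L(p'_j,P'_{-j})>\lambda_j(p'_j)$. The claim then gives $L(p'_j,P_{-j})=\lambda_j(p'_j)$.

So after $\tau_j$ on the path of $P_{-j}$, the $p'_j$ coordinate is constant while the $p_j$ coordinate rises by $\delta_j$. Hence $e_j\ge\delta_j$, and

$$\delta_j=\min\Big\{\min_{k\ne j}\kappa_{jk},\ \min_{k\in N}e_k\Big\}.$$

By (12), $\min_{k\ne j}\kappa_{jk}$ is the least of all the $\kappa$'s. Thus $\delta_j$ does not depend on $j$. Applying the same argument to $P'$, we obtain $\delta,\delta'>0$ such that, for all $j$,

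$$L(\cdot,P_{-j})=\lambda_j+\delta\,\mathbf 1_{p_j},\qquad L(\cdot,P'_{-j})=\lambda_j+\delta'\,\mathbf 1_{p'_j}.\tag{15}$$

### Step 5: no order can work

Consider a menu of $n$ boxes at the empty history. Box $j$ holds $p_j$ with probability $\pi_j\in(0,1)$ and $p'_j$ otherwise. Its initial gain is $E\lambda_j(x_j)+\varepsilon$. Suppose the $\pi_j$ are distinct, and

$$0<\varepsilon<\min_j\min\{\pi_j\delta,\ (1-\pi_j)\delta'\}.$$

Any history omitting box $j$, other than $P_{-j}$ and $P'_{-j}$, is contained in a mixed environment of $j$. At such a history the gain of box $j$ is at least $\varepsilon$. By (15), its gains at $P_{-j}$ and $P'_{-j}$ are $\varepsilon-\pi_j\delta$ and $\varepsilon-(1-\pi_j)\delta'$, both negative.

So an optimal policy opens at least $n-1$ boxes. It omits the last box exactly when the prizes found are all unprimed or all primed. The first prize reveals which of these two events remains possible, so the box to be left until last can be chosen separately for each.

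Let $C$ be the expected payoff from opening everything, and put $\Pi=\prod_m\pi_m$ and $\Pi'=\prod_m(1-\pi_m)$. The best payoff with box $j$ first is

$$C+\Pi\max_{k\ne j}\Big(\delta-\frac{\varepsilon}{\pi_k}\Big)+\Pi'\max_{k\ne j}\Big(\delta'-\frac{\varepsilon}{1-\pi_k}\Big).$$

Since $n\ge3$, some box has neither the greatest nor the least $\pi_j$. Starting with it is strictly better than starting with either extreme box. Stopping at once is also suboptimal.

Finally, take $2n-1$ boxes of this kind, with strictly increasing probabilities, labels running cyclically through $N$, and one sufficiently small $\varepsilon$. Any $n$ consecutive boxes form a menu. Whichever of the $2n-1$ boxes ranks highest is at one end of such a menu. In that menu the highest available action is this extreme box or "stop", and neither is optimal. This contradicts (I), and completes the induction. ∎
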